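# Best Arm Identification with Distributed Players: The Cost of Reports and Broadcasts for Every Gap Profile

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

$M$ players pull $K$ Bernoulli arms in round-robin order, $T$ times each, to identify the best arm. They may send a total of $U$ short reports to a hub, and the hub may make $D$ short broadcasts. Silence is free. For every profile of gaps bounded by $1/8$, we determine the best error exponent that can be guaranteed on the instances whose gaps are at least those of the profile. The bounds are non-asymptotic and match up to polylogarithmic factors in $T$, $U$ and $D$. One protocol attains them all without knowing the gaps. In the worst case, with $U\le M\le K$ and error probability $\delta\le 1/3$, the optimal speed-up is $\min\{U,\sqrt{UD\ln(1/\delta)}\}$ up to such factors. When the players broadcast directly to one another, the number of broadcasts needed is governed only by the runner-up and by the arms that a single player cannot separate from the best one.

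## 1. INTRODUCTION

- A Web experiment served from several data centers is a multi-armed bandit game with distributed players. Each center sees only its own users, sharing data is costly, and all centers must finally adopt the same alternative.
- The manuscript [1] charges one unit per broadcast and asks how the error probability depends on the amount of communication. It studies two schemes. One compares the winners of independent Successive Elimination (SE) runs. The other applies a truncated version of Fagin's algorithm after each SE phase. No lower bound is given.
- Later work mostly counts communication *rounds* [4, 5]. The bounds of [6] count words and are tight for linear speed-up, in the worst case and at constant error probability.
- We count messages, separating the two jobs they do. *Reports* carry evidence to a hub, and *broadcasts* tell the players where to look. Theorem 2 gives the optimal error exponent for every budget of pulls, reports and broadcasts, up to polylogarithmic factors in these budgets. Optimality is in the minimax sense, separately for each gap profile bounded by $1/8$.
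- In the worst case the two kinds of messages obey a product law (Corollary 1). Up to the same factors, with $K\ge M$ and constant error probability, speed-up $\beta\le M$ is possible exactly when $U\ge\beta$ and $UD\ge\beta^2$. Thus the $\sqrt M$ limit proved in [4] for a single exchange persists under unlimited reporting, as long as the feedback is polylogarithmic.
- The network of [1] corresponds to $U=D$ (Corollary 2). There, a combination of the two ideas of [1], local SE runs and sorted access, is optimal for every profile in the above sense. On some profiles it reaches the centralized exponent although almost all players stay silent.

## 2. PROBLEM SETUP

There are $K\ge2$ Bernoulli arms, and the best arm is unique, with mean $\mu^*$. The gap of the $i$th best arm is $\Delta_{(i)}$. There are $M$ players and a hub that makes no pulls. The game has $n=MT$ rounds, assigned to the players in round-robin order. In each round:

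- the active player pulls an arm and privately observes an independent reward;
- it may send reports, which only the hub receives;
- the hub may then make broadcasts, which all players receive at once.

Put $\ell=10+\lceil\log_2(nK)\rceil$. A message has at most $2\ell$ bits. Everybody knows the round number, and shared and private randomness are allowed. A protocol has *budget* $(M,T,U,D)$ if every run contains at most $U$ reports and at most $D$ broadcasts. At the end the hub announces an arm $J$, free of charge. We write $e_n$ for the probability that $J$ is not the best arm.

A *profile* is a sequence $0<d_2\le\dots\le d_K\le1$, extended by $d_i=\infty$ for $i>K$. The class $\mathcal I(d)$ consists of the instances with $\Delta_{(i)}\ge d_i$ for $2\le i\le K$. With $i$ ranging over $2,\dots,K$, define

$$
\nu=1+\#\{i:Td_i^2\le1\},\qquad \kappa=\max\Big\{1,\ \max_i\, i\min\{1,1/(Td_i^2)\}\Big\},
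$$

$$
H=\max_i\frac{i}{d_i^2},\qquad G=\max_{i\le\max\{\nu,2\}}\frac{i}{d_i^2}.
$$

We call the $\nu$ best arms *close*, since one player may be unable to tell them apart. Informally, one player can search a fraction $1/\kappa$ of the arms. The quantity $H$ is the usual complexity, and $G$ is its restriction to the close arms and the runner-up. Finally, let

$$
H_D=\max\Big\{H,\frac{\kappa}{d_{D+1}^2}\Big\},\qquad G_D=\max\Big\{G,\frac{\nu}{d_{D+1}^2}\Big\},
$$

$$
\mathcal E_d(M,T,U,D)=\min\Big\{\frac{MT}{H_D},\ \frac{UT}{G_D}\Big\}. \tag{1}
$$

The following facts are direct consequences of the definitions.

- **(F1)** $\nu\le\kappa\le\max\{1,H/T\}$ and $G\le H$. Hence replacing $U$ by $\min\{U,M\}$ does not change (1).
- **(F2)** If $\nu\ge2$, then $\kappa\le H/T$ and $\nu\le G/T$. If $\nu=1$, then $\kappa=\max\{1,H/T\}$.
- **(F3)** If $D\ge\nu$, then $Td_{D+1}^2>1$, and so $H_D=H$ and $G_D=G$.
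- **(F4)** $\mathcal E_d/T$ is nondecreasing in $T$ and in $D$.

## 3. BACKGROUND AND PREVIOUS RESULTS

### 3.1 Successive Elimination Algorithm

As in [1], SE denotes the Successive Rejects algorithm of [2]. It samples the surviving arms equally and drops the empirically worst arm after each phase. Let $H_2=\max_{i\ge2} i/\Delta_{(i)}^2$ and $\overline{\log}K=\frac12+\sum_{i=2}^K\frac1i$.

**Theorem 1** ([2]) *With $\tau>K$ pulls, SE errs with probability at most*

$$
\frac{K(K-1)}2\exp\Big(-\frac{\tau-K}{H_2\,\overline{\log}K}\Big).
$$

This exponent is optimal in the worst case up to a constant factor [10]. We also use the following form of Hoeffding's inequality. If two arms whose means differ by $\Delta$ are pulled $N$ times each, then

$$
\mathbb P(\text{the worse arm's total is at least the better arm's})\le e^{-N\Delta^2}. \tag{2}
$$

### 3.2 Fagin's Algorithm and Ordered Transmissions

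Fagin's algorithm [3] reads several lists in sorted order and stops early. It then collects more data on the objects it has seen. A common clock provides sorted access without polling, because players with better scores can transmit earlier. This device is known in distributed detection as ordered transmission [8]. Informative silence also underlies sensor censoring [9].

### 3.3 Distributed Exploration

Hillel et al. [4] show that one final exchange gives speed-up $\tilde\Theta(\sqrt M)$ at constant error probability. Their players explore random subsets of the arms and then resample their local winners. We borrow this step. Tao, Zhang and Zhou [5] obtain speed-up $\tilde\Omega(M^{(R-1)/R})$ with $R-1$ exchanges, and prove lower bounds on the number of exchanges.

The closest work is by Karpov and Zhang [6]. They obtain nearly linear speed-up with $\tilde O(M)$ words, and show that speed-up $\beta$ requires $\Omega(\beta)$ bits. Their lower bound counts the players that take part. It does not account for information carried by silence, and it does not separate the two directions of communication.

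## 4. ALGORITHM AND ANALYSIS

**Theorem 2** *There are absolute constants $c_1\in\mathbb N$ and $c_2\in(0,1)$ such that the following holds, with $\Lambda=\ell^{c_1}$, for all integers $K\ge2$ and $M,T,U,D\ge1$.*

*(a) There is a protocol with budget $(M,\Lambda T,\Lambda U,\Lambda D)$ that satisfies, for every profile $d$ and every instance in $\mathcal I(d)$,*

$$
e_n\le\exp\big(1-\mathcal E_d(M,T,U,D)\big).
$$

*(b) Let $d$ be a profile with $d_K\le1/8$. For every protocol with budget $(M,T,U,D)$, even with reports of unlimited length, some instance in $\mathcal I(d)$ has*

$$
e_n\ge c_2\exp\big(-\mathcal E_d(M,\Lambda T,U,\Lambda D)\big).
$$

Part (a) is proved in Section 4.1 and part (b) in Section 4.2.

### 4.1 Sorted Access Successive Elimination

By (F1) we may assume $U\le M$. Let $C$ be a large absolute integer, and set

$$
A=C\ell,\qquad U'=AU,\qquad \tau=C\ell^3T.
$$

Each player simulates $A$ virtual players, so a cycle of the $AM$ virtual players takes $A$ real cycles. Idle players ignore their rewards.

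A *trial* has parameters $(p,r,q,k)$ and proceeds as follows.

- **Scouting.** Each of $r$ virtual players, called scouts, selects every arm independently with probability $p$. A scout drops out if it selected no arm, or at least $\tau$ arms. Otherwise it runs SE on its arms with $\tau$ pulls, and the winner is its *candidate*. It pulls the candidate $2\tau$ more times. The total of the first $\tau$ rewards is its *score*, and the total of the others is its *test count*.
- **Sorted access.** One cycle is devoted to each value $\tau,\tau-1,\dots,0$. In that cycle, the scouts with that score report their candidates and test counts. The hub broadcasts "stop" on the $U'$th report.
- **Shortlist.** An arm is *eligible* if it was reported at least $q$ times. The hub ranks the eligible arms by the sum of their first $q$ test counts and broadcasts the top $k$. If there are fewer than $k$, it broadcasts them all, and if there are none, an arbitrary arm.
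- **Halving** (as in [7]). While $s\ge2$ arms remain, each is assigned $\lfloor U'/s\rfloor$ virtual players, who pull it $T$ times and report their totals. The hub keeps and broadcasts the top $\lfloor s/2\rfloor$ arms. The last arm is the trial's *finalist*.

The protocol runs one trial for every choice of powers of two

$$
1/p\le8K,\qquad r\le AM,\qquad q\le U',\qquad k\le2\min\{D,K,U\}.
$$

It ends with a *playoff*. Each of $U'$ virtual players pulls each distinct finalist $T$ times and reports the totals, and the hub announces the finalist with the largest sum.

There are $O(\ell^4)$ trials. Each takes $O(\tau)$ virtual cycles, $O(\ell U')$ reports and at most $1+2k\le5D$ broadcasts. The budget is therefore as stated in Theorem 2(a).

#### 4.1.1 *Error Probability Analysis*

Fix $d$ and an instance in $\mathcal I(d)$, and write $\mathcal E=\mathcal E_d(M,T,U,D)$. We may assume $\mathcal E\ge1$. We will show that one particular trial is very likely to return the best arm.

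Let $g=d_{\nu+1}$ if $\nu<K$, and $g=T^{-1/2}$ otherwise. In both cases $Tg^2\ge1$. A scout is *high* if its score is at least $\tau(\mu^*-g/2)$. A high scout is *true* if its candidate is the best arm, and *false* if its candidate is not close. High scouts precede all others in the sorted access.

**Lemma 1** *A scout is false with probability at most $e^{-\tau g^2/2}$. If $p\le1/(4\kappa)$, it is true with probability at least $p/4$. If $p=1$ and $T\ge H$, it is true with probability at least $1-e^{-\ell T/H}$.*

*Proof.* The first claim is Hoeffding's inequality. Likewise, a scout whose candidate is the best arm fails to be high with probability at most $e^{-\tau g^2/2}\le1/4$.

Let $p\le1/(4\kappa)$, and condition on the best arm being selected. Another close arm is selected with probability at most $p\nu\le1/4$. For $i>\nu$ we have $\Delta_{(i)}^{-2}\le\kappa T/i$. So the sum of $\Delta_{(i)}^{-2}$ over the selected arms that are not close has mean at most $T\ell/4$, and it exceeds $T\ell$ with probability at most $1/4$.

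If neither event occurs, the scout has at most $1+T\ell$ arms, of complexity $H_2\le2T\ell$. By Theorem 1, SE then succeeds with probability at least $3/4$. The scout is thus true with probability at least $p\cdot\frac12\cdot\frac34\cdot\frac34\ge p/4$.

If $T\ge H$, then $\nu=1$, $g^2\ge2/H$ and $K\le T$. For $p=1$ the failure probability is at most $K^2e^{-(\tau-K)/(\ell H)}+e^{-\tau/H}\le e^{-\ell T/H}$. ∎

Let $k$ be the least power of two with $k\ge\min\{D,\nu\}$. By (F2) and $\mathcal E\ge1$ we have $\nu\le U$, so this value is among those tried.

**Lemma 2** *In some trial with this $k$, we have $qTd_{k+1}^2\ge\mathcal E$, and the best arm is eligible with probability at least $1-3e^{-\ell\mathcal E}$.*

*Proof.* We have $UTg^2\ge\mathcal E$. For $\nu=1$ this holds because $G=2/g^2$, and for $\nu\ge2$ because $\mathcal E\le U/\nu$. By Lemma 1, in any trial,

$$
\mathbb P(\text{at least }U'/2\text{ scouts are false})\le\big(re^{-\tau g^2/2}\big)^{U'/2}\le e^{-U'\tau g^2/8}\le e^{-\ell\mathcal E}. \tag{3}
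$$

*Case $\nu\ge2$.* Put $w=\min\{M/\kappa,U/\nu\}$. By (F2), $w\ge\mathcal E$. Choose the parameters so that

$$
\frac1{8\kappa}<p\le\frac1{4\kappa},\qquad \frac{Aw}{16}<rp\le\frac{Aw}8,\qquad \frac{rp}{16}<q\le\frac{rp}8.
$$

Then $r\le AM$ and $w\le q\le U'$.

The number of scouts with a close candidate is binomial, with mean at most $rp\nu\le U'/8$. By Chernoff's bound it is below $U'/2$, except with probability $e^{-U'/4}$. The number of true scouts has mean at least $rp/4\ge2q$, so it is at least $q$, except with probability $e^{-rp/32}$. Both exceptional probabilities are at most $e^{-\ell\mathcal E}$. Outside these two events and the event in (3), fewer than $U'$ scouts are high. All of them report, and the best arm is eligible.

If $k\ge\nu$, then $qTd_{k+1}^2\ge w\ge\mathcal E$. Otherwise $k\ge D$, and $qTd_{k+1}^2\ge wTd_{D+1}^2\ge\mathcal E$ by (1).

*Case $\nu=1$.* Here $k=1$ and $g=d_2$. Take $r\in(AM/2,AM]$.

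- If $T<H$, then $\kappa=H/T$. Take $p$ as above and put $v=rp/8\ge A\mathcal E/128$. Fewer than $v$ scouts are true with probability at most $e^{-v/4}\le e^{-\ell\mathcal E}$.
- If $T\ge H$, take $p=1$ and put $v=r/2\ge2U$. Fewer than $v$ scouts are true with probability at most $2^re^{-r\ell T/(2H)}\le e^{-\ell\mathcal E}$.

Let $q$ be the largest power of two not exceeding $\min\{v,U'/2\}$. Then $q\ge\min\{\mathcal E,U\}$, which gives $qTd_2^2\ge\mathcal E$.

Suppose that at least $v$ scouts are true and fewer than $U'/2$ are false. Every high scout is now either true or false. So either all true scouts report, or more than $U'/2$ of the reports come from true scouts. In both cases the best arm is eligible. ∎

*Proof of Theorem 2(a).* Consider the trial of Lemma 2, and condition on all candidates and scores. This fixes who reports, and leaves the test counts independent and binomial. If the best arm is eligible but misses the shortlist, an arm of rank at least $k+1$ has tied or beaten it. By (2), this has probability at most $Ke^{-q\tau d_{k+1}^2}\le e^{-\ell\mathcal E}$.

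If the best arm is lost in a halving phase with $s$ arms, an arm of rank at least $i=\lfloor s/2\rfloor+1$ has tied or beaten it. Since $s\le k$ and $k/2<\nu$, we have $i\le\nu$, and hence $d_i^2\ge s/(2G)$. Each arm is pulled at least $U'T/(2s)$ times. So the phase fails with probability at most $Ke^{-U'T/(4G)}\le e^{-\ell\mathcal E}$. There are at most $\ell$ phases.

The best arm loses the playoff with probability at most $Ke^{-U'Td_2^2}\le e^{-\ell\mathcal E}$. In total, $e_n\le(\ell+5)e^{-\ell\mathcal E}\le e^{-\mathcal E}$. ∎

### 4.2 Lower Bound

We hide several good arms in a crowd and raise one of them above the best arm. The proof shows that few broadcasts cannot direct the players to most of the hidden arms, and that silence says little about the raised one.

Several ingredients are borrowed. Raising one arm is the construction of [10]. The product form (4) is the usual rectangle property of protocols, used for statistical lower bounds in [11]. Removing advice by a union bound over a direct product estimate is standard in time-space tradeoffs [12]. Altering part of a reward sequence follows [13].

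We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. We bound the average error under priors that depend only on the profile and the budget. It therefore suffices to treat deterministic protocols.

#### 4.2.1 *Hard Instances and Change of Measure*

Give each player a *tape* holding $T$ independent rewards for each arm. Let $Z$ list the broadcasts together with their rounds. It has at most $e^{3\ell D}$ possible values.

For a fixed value $z$, we can run a player alone *against $z$*, feeding it these broadcasts at their rounds. Let $P^z$ be the resulting law of the players' histories $y_1,\dots,y_M$ of pulls and rewards. Under $P^z$ the histories are independent. By induction on the rounds, the real run has $Z=z$ exactly when the hub responds with $z$ to the reports made against $z$. Hence

$$
P(z,y_1,\dots,y_M)=\chi\cdot\prod_mP^z(y_m), \tag{4}
$$

where $\chi\in\{0,1\}$ depends only on $z$ and the reports, and not on the instance. In particular, for any events $F_z$ concerning the histories,

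$$
P(F_Z)\le\sum_zP^z(F_z). \tag{5}
$$

For $2\le k\le j\le K$, the *$(j,k)$ family* is defined as follows. Put $h=k-1$.

- Arm 1 has mean $1/2$, and each arm $i>j$ has mean $1/2-d_i$. Arms $2,\dots,j$ form the *crowd*.
- Under $P_\emptyset$, all crowd arms have mean $1/2-d_j$.
- Under $P_0$, a uniformly random set $V$ of $h$ crowd arms, the *hidden* arms, have mean $1/2-d_k$ instead.
- A *target* $a$ is drawn uniformly from $V$. The instance $P_+$ differs from $P_0$ in that $a$ has mean $1/2+d_k$. This raises its log-odds by some $\theta\le9d_k$.
- The instance $P_-$ differs from $P_0$ in that the log-odds of $a$ is lowered by $\theta$.

Both $P_0$ and $P_+$ lie in $\mathcal I(d)$, and their best arms differ. The prior draws $V$ and $a$, and then picks one of these two instances by a fair coin. Unless stated otherwise, probabilities refer to $V$, $a$ and a run under $P_0$. Given $V$, this run is independent of $a$.

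Suppose that a history contains $N$ pulls of $a$ with total reward $s$, and put $\xi=\theta\big(s-(\frac12-d_k)N\big)$. Its likelihood ratios under $P_\pm$ relative to $P_0$ are $\rho_\pm=e^{\pm\xi-\gamma_\pm N}$. Here $0\le\gamma_\pm\le\theta^2/8$, by Jensen's inequality and Hoeffding's lemma. With $\gamma=\gamma_++\gamma_-\lesssim d_k^2$,

$$
\rho_+\rho_-=e^{-\gamma N},\qquad \rho_++\rho_-\le2\cosh\xi. \tag{6}
$$

**Lemma 3** *Let $W$ be a statistic of the run that determines $J$, and let $x\ge0$. Suppose that, with probability at least $2/3$, its probability mass functions satisfy*

$$
P_+(W)P_-(W)\ge e^{-x}P_0(W)^2.
$$

*Then the average error is at least $e^{-x}/24$.*

*Proof.* By Markov's inequality, $P_-(W)\le6P_0(W)$ with probability at least $5/6$. So $P_+(W)\ge e^{-x}P_0(W)/6$ with probability at least $1/2$. The errors under $P_0$ and $P_+$ sum to at least $\sum_w\min\{P_0(w),P_+(w)\}$. The average of this sum over $V$ and $a$ is at least $e^{-x}/12$. ∎

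We also need a bound on searching for $V$. Suppose that an adaptive procedure makes at most $\varepsilon(j-1)$ distinct queries of the form "is $i\in V$?". Pad it to make exactly $\lfloor\varepsilon(j-1)\rfloor$ queries. By symmetry, its number of hits has the same law as for a fixed set of queries. It therefore gets at least $h/20$ hits with probability at most $2^h\varepsilon^{h/20}$. Fix an absolute constant $\varepsilon>0$ so small that

$$
\mathbb P(\text{at least }h/20\text{ hits})\le e^{-9h}. \tag{7}
$$

#### 4.2.2 *Pulls of the Target*

Let $N_i^m$ be the number of times player $m$ pulls arm $i$, and let $N_i=\sum_mN_i^m$. Put $t=\min\{T,d_j^{-2}\}$ and $\kappa_j=jt/T$.

**Lemma 4** *The hypothesis of Lemma 3 holds with*

- *$x\lesssim nd_k^2/k$, if $k=j$;*
- *$x\lesssim Td_k^2+nd_k^2/\kappa_j$, if $h\ge3\ell D$.*

*Proof.* Let $W$ be the entire run. By (4) and (6), $P_+(W)P_-(W)=e^{-\gamma N_a}P_0(W)^2$, so it suffices to bound $N_a$ with probability $2/3$. If $k=j$, then $\mathbb EN_a\le n/h$, and Markov's inequality applies.

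Now let $h\ge3\ell D$, and put $r=\min\{M,\lfloor\varepsilon(j-1)t/T\rfloor\}$. If $r=0$, then $\kappa_j\lesssim1$ and the bound $N_a\le n$ suffices. Otherwise $M/r\lesssim1+M/\kappa_j$. Fix a set $R$ of $r$ players. Call an arm *probed* if these players together pull it at least $t$ times.

Fix $z$, and run the members of $R$ against $z$ one after another, drawing rewards from one common sequence per arm. Consider the modified law in which the first $\lceil t\rceil-1$ rewards of each hidden arm have mean $1/2-d_j$. To simulate this law, we need to ask whether $i\in V$ only when $i$ becomes probed. At most $rT/t\le\varepsilon(j-1)$ arms are probed. By (7), the modified probability that at least $h/20$ hidden arms are probed is at most $e^{-9h}$.

The density of the original law with respect to the modified one has second moment at most $(1+5d_j^2)^{ht}\le e^{5h}$. By Cauchy–Schwarz, the original probability is at most $e^{-2h}$. There are at most $e^h$ values of $z$, so by (5) the probability in the real run is at most $e^{-h}$. Thus $a$ is probed with probability at most $1/20+e^{-h}\le1/6$.

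Finally, choose $R$ uniformly at random, and condition on a run and a target with $N_a\ge8TM/r$. The sum $\sum_{m\in R}N_a^m$ has mean at least $8T$, and variance at most $T$ times its mean. By Chebyshev's inequality, $a$ is probed with probability at least $1/2$. Hence $\mathbb P(N_a\ge8TM/r)\le1/3$. Since $8TM/r\lesssim T+n/\kappa_j$, the claim follows. ∎

#### 4.2.3 *Reports and Silence*

In this subsection we assume

$$
Td_j^2\le\varepsilon_0/\ell \tag{8}
$$

for a sufficiently small absolute constant $\varepsilon_0\in(0,1)$.

The log-likelihood ratio of one history between $P_0^z$ and $P_\emptyset^z$ is a sum of $T$ terms. Each term is at most $3d_j$ in absolute value. Under either law, its conditional mean is at most $5d_j^2$ in absolute value. By Azuma's inequality and (8), the likelihood ratio lies in $[1/2,2]$ except with probability $e^{-10\ell}$. So every $[0,1]$-valued function $f$ of one history satisfies

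$$
\mathbb E_0^zf\le2\mathbb E_\emptyset^zf+e^{-10\ell},\qquad \mathbb E_\emptyset^zf\le2\mathbb E_0^zf+e^{-10\ell}. \tag{9}
$$

For each $z$, let $S_m$ be the event that player $m$ sends a report against $z$, provided that this event has $P_\emptyset^z$-probability at most $1/5$. Otherwise let $S_m$ be the sure event. Player $m$ is *exposed* if $S_m$ occurs for $z=Z$.

Let $W$ consist of $Z$, the set of exposed players, and their histories. Every player that reports is exposed, so $W$ determines $J$. By (4), under any instance, each attainable value $w$ has probability

$$
P(w)=\prod_{m\text{ exposed}}P^z(y_m)\prod_{m\text{ not exposed}}\big(1-P^z(S_m)\big). \tag{10}
$$

Define $X_i=\sum_m\mathbf 1_{S_m}N_i^m$ and $\bar X_i(z)=\mathbb E_0^zX_i$. The next lemma charges a silent player only for the pulls that it would be expected to expose.

**Lemma 5** *Under (8), there is an absolute constant $C'$ such that every attainable $w$ satisfies*

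$$
P_+(w)P_-(w)\ge P_0(w)^2\exp\big(-C'\ell d_k^2(X_a+\bar X_a(z))-1\big).
$$

*Proof.* By (6) and (10), the exposed players contribute the factor $e^{-\gamma X_a}$ to $P_+(w)P_-(w)/P_0(w)^2$.

Consider a player $m$ that is not exposed. Write $S=S_m$, $N=N_a^m$ and $b=\mathbb E_0^z[\mathbf 1_SN]$. Let $p_0,p_+,p_-$ be the probabilities of $S$ under the three instances. Then $b\le Tp_0$, and $p_0\le1/2$ by (9).

Let $F$ be the event $|\xi|\le3\theta\sqrt{\ell N}$. Under $P_\pm$ the mean of $a$ moves by at most $\theta/4$. Hoeffding's inequality, a union bound over $N\le T$, and (8) therefore give $P_\pm^z(F^c)\le2Te^{-10\ell}$. On $F$ we have $\xi^2\lesssim\ell d_k^2N$, and $|\xi|\le1$ by (8). Since $\cosh\xi\le1+\xi^2$ in this range, (6) yields

$$
p_++p_-\le2p_0+O(\ell d_k^2b)+4Te^{-10\ell}.
$$

By Cauchy–Schwarz and (6),

$$
p_+p_-\ge\big(\mathbb E_0^z[\mathbf 1_Se^{-\gamma N/2}]\big)^2\ge(p_0-\gamma b/2)^2\ge p_0^2-\gamma b.
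$$

Together these give $(1-p_+)(1-p_-)\ge(1-p_0)^2-u$, where $u=O(\ell d_k^2b)+4Te^{-10\ell}$. By (8), $u\le1/8$. As $(1-p_0)^2\ge1/4$, we obtain

$$
(1-p_+)(1-p_-)\ge(1-p_0)^2e^{-8u}.
$$

Multiply over the players that are not exposed. Their values of $b$ sum to at most $\bar X_a(z)$, and $32ne^{-10\ell}\le1$. ∎

**Lemma 6** *Assume (8), and that either $k=j$ or $h\ge3\ell D$. Then the hypothesis of Lemma 3 holds with $x\lesssim1+\ell UTd_k^2/j$.*

*Proof.* By Lemma 5 and (8), it suffices to show that, with probability at least $2/3$,

$$
X_a+\bar X_a(Z)\lesssim T(1+U/j). \tag{11}
$$

Let $\pi_m(z)$ be the $P_0^z$-probability that player $m$ reports. Fix $V$ and the tapes of the other players, and let $z^\circ$ be the broadcasts that result if $m$ never reports. Player $m$ reports in the real run exactly when it reports against $z^\circ$, which has probability $\pi_m(z^\circ)$. If it does not report, then $Z=z^\circ$. Consequently,

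$$
\mathbb E\,\pi_m(Z)\le\mathbb P(m\text{ reports})+\mathbb E\,\pi_m(z^\circ)=2\,\mathbb P(m\text{ reports}).
$$

Put $\sigma(z)=\sum_mP_\emptyset^z(S_m)$. The definition of $S_m$ and (9) give $P_\emptyset^z(S_m)\le10\pi_m(z)+5e^{-10\ell}$. Hence $\mathbb E\sigma(Z)\le21U$, and

$$
\mathbb P(\sigma(Z)>420U)\le1/20. \tag{12}
$$

Suppose first that $k=j$, so that $P_0=P_\emptyset$. At most $U+\sigma(Z)$ players are exposed. Thus $\sum_i(X_i+\bar X_i(Z))\le T(U+2\sigma(Z))$. Now (11) follows from (12) and Markov's inequality over the choice of $a$.

Suppose next that $h\ge3\ell D$. Call a crowd arm $i$ *heavy* for $z$ if

$$
\mathbb E_\emptyset^zX_i>\frac{T\sigma(z)}{\varepsilon(j-1)},
$$

and *light* otherwise. At most $\varepsilon(j-1)$ arms are heavy, and for fixed $z$ this set does not depend on $V$. By (7) and a union bound over $z$, fewer than $h/20$ hidden arms are heavy for $Z$, except with probability $e^{-8h}$. If $\sigma(Z)\le420U$, then by (9) every light arm has $\bar X_i(Z)\lesssim T(1+U/j)$.

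For fixed $V$ and $z$, let $Y$ be the sum of $X_i/T$ over the light hidden arms. Under $P_0^z$, it is a sum of $M$ independent $[0,1]$-valued variables. So $\mathbb E_0^ze^Y\le\exp(2\mathbb E_0^zY)$, and

$$
P_0^z\big(Y\ge2\mathbb E_0^zY+2h\big)\le e^{-2h}.
$$

By (5), this deviation has probability at most $e^{-h}$ in the real run.

Outside these exceptional events, the sum of $X_i+\bar X_i(Z)$ over the light hidden arms is $O(hT(1+U/j))$. The target is then heavy with probability at most $1/20$. By Markov's inequality, it is light and violates (11) with probability at most $1/20$. The total failure probability is at most $3/20+2e^{-h}<1/3$. ∎

When (8) fails even for $j=2$, silence can be very informative, and we use a coupling instead.

**Lemma 7** *For the $(2,2)$ family, without assuming (8), the average error is at least $\frac14\exp\big(-O(U(Td_2^2+\ell))\big)$.*

*Proof.* Give each player two independent tapes, one drawn from $P_0$ and one from $P_+$. Run a copy of the player on each tape, with both copies hearing the same broadcasts. The first copy to send a report takes the player's place, and the other is discarded. Ties go to the $P_0$ copy.

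The outcome is a run of the protocol on some choice of tapes, so at most $U$ players report. Let $W$ consist of $Z$, the reporting players and their histories, and let $Q$ be its law in this experiment. Both copies of a silent player are silent against $z$. Writing $\pi_{0,m}$ and $\pi_{+,m}$ for the probabilities of reporting against $z$, we get

$$
Q(w)\le\prod_{m\text{ reports}}\big(P_0^z(y_m)+P_+^z(y_m)\big)\prod_{m\text{ silent}}(1-\pi_{0,m})(1-\pi_{+,m}).
$$

With probability at least $1/2$, on all $2M$ tapes, every partial sum of the rewards of arm 2 is within $\sqrt{5\ell T}$ of its mean. In that case, every history has log-likelihood ratio between $P_0$ and $P_+$ at most $x$ in absolute value, where $x\lesssim d_2(Td_2+\sqrt{\ell T})\lesssim Td_2^2+\ell$. For such $w$, (4) gives

$$
Q(w)\le(1+e^x)^U\min\{P_0(w),P_+(w)\}.
$$

Summing over these $w$ shows that the two errors add up to at least $\frac12(1+e^x)^{-U}$. ∎

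#### 4.2.4 *Error Probability Analysis*

*Proof of Theorem 2(b).* Put $T_1=\lceil\ell/\varepsilon_0\rceil T$, $D_1=3\ell D$ and $\mathcal E_1=\mathcal E_d(M,T_1,U,D_1)$. In this proof $\nu$, $\kappa$ and $G$ are evaluated at $T_1$, so (8) holds for $2\le j\le\nu$. The number $\mathcal E_1$ is the minimum of four terms. We choose the family according to the first term below that attains it.

- **$MT_1/H$.** Let $j=k$ attain the maximum defining $H$. Lemma 4 gives $x\lesssim\mathcal E_1$.
- **$UT_1/G$.** If $\nu\ge2$, let $j=k\le\nu$ attain the maximum defining $G$. Lemma 6 gives $x\lesssim1+\mathcal E_1$. If $\nu=1$, then $T_1d_2^2>1$, and the exponent in Lemma 7 is $O(\ell UT_1d_2^2)=O(\ell\mathcal E_1)$.

If neither term attains the minimum, then $D_1<\nu$ by (F3). Put $k=D_1+1\le\nu$, so that $h=3\ell D$ and $Td_k^2\le1$.

- **$MT_1d_k^2/\kappa$.** The maximum defining $\kappa$ is attained at some $j\ge\nu$, and $\kappa_j\ge\kappa$ because $T\le T_1$. Lemma 4 gives $x\lesssim1+\mathcal E_1$.
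- **$UT_1d_k^2/\nu$.** Take $j=\nu$. Lemma 6 gives $x\lesssim1+\mathcal E_1$.

By Lemmas 3 and 7, in every case some instance in $\mathcal I(d)$ has $e_n\ge c_2e^{-O(\ell\mathcal E_1)}$. By (F4), this exponent is at most $\mathcal E_d(M,\Lambda T,U,\Lambda D)$ once $c_1$ is large enough. ∎

### 4.3 Two Special Cases

A single player needs about $H\ln(1/\delta)$ pulls to guarantee error probability $\delta$ on all instances with $H_2\le H$. The first corollary gives the speed-up over this baseline.

**Corollary 1** *Let $H\ge64K$, $\delta\le1/3$ and $\bar U=\min\{U,M\}$. Up to factors $\ell^{O(1)}$ in $T$, $U$ and $D$, the number of pulls per player that is necessary and sufficient for error probability $\delta$ on all instances with $H_2\le H$ is $\lceil H\ln(1/\delta)/\beta\rceil$, where*

$$
\beta=\min\Big\{\bar U,\ \max\Big\{\frac{\bar UD}K,\ \sqrt{\bar UD\ln(1/\delta)}\Big\}\Big\}.
$$

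*For $K\ge M$ this is $\beta=\min\{\bar U,\sqrt{\bar UD\ln(1/\delta)}\}$.*

*Proof.* These instances form the class $\mathcal I(d)$ for $d_i=\sqrt{i/H}$. For this profile $G=H$, $\kappa=\max\{1,\min\{K,H/T\}\}$ and $\nu=\lfloor\kappa\rfloor$. Therefore

$$
\mathcal E_d=\Theta\Big(\frac{\bar UT}H\min\Big\{1,\ \max\Big\{\frac DK,\frac{DT}H\Big\}\Big\}\Big).
$$

Apply Theorem 2 and solve $\mathcal E_d=\Theta(\ln(1/\delta))$ for $T$. For the lower bound when $\delta>c_2^2$, first reduce the error to $c_2^2$ by a majority vote over a constant number of repetitions. ∎

For example, take $K\ge M=U$ and polylogarithmic feedback. Up to the factors above, the optimal speed-up is $\sqrt{M\ln(1/\delta)}$ until $T$ reaches $H$, and it is linear from then on.

We now return to the network of [1]. There is no hub, the active player may broadcast to all others, and at most $B$ broadcasts are made. An error occurs if any player outputs a wrong arm. Put

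$$
\mathcal E^B_d(T)=\min\{MT/H,\ BT/G\}.
$$

**Corollary 2** *In this network, for some $\Lambda=\ell^{O(1)}$, one protocol with $\Lambda T$ pulls per player and $\Lambda B$ broadcasts has $e_n\le\exp(1-\mathcal E^B_d(T))$ on $\mathcal I(d)$ for every $d$. If $d_K\le1/8$, every protocol with $T$ pulls per player and $B\ge1$ broadcasts has $e_n\ge c_2\exp(-\mathcal E^B_d(\Lambda T))$ on some instance in $\mathcal I(d)$.*

*Proof.* Run the protocol of Theorem 2(a) with $U=D=B$, broadcasting the reports so that every player can simulate the hub. If $B\ge\nu$, the exponent is $\mathcal E^B_d(T)$ by (F3). Otherwise $\mathcal E^B_d(T)\le B/\nu<1$ by (F2), and there is nothing to prove.

Conversely, a hub can relay the $B$ broadcasts and receive the last player's output as one more report. Apply Theorem 2(b) with $U=B+1$ and $D=B$, and use (F4) to absorb the factor $(B+1)/B$. ∎

The simulations in [1] use one good arm and $K-1$ arms with a common gap $\Delta$. If $T\Delta^2\le1$, then $G=H$, and $\mathcal E^B_d(T)$ reaches the centralized value $n/H$ only at $B=M$. If $T\Delta^2>1$, then $G=2H/K$, and it does so already at $B=\lceil2M/K\rceil$.

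## 5. CONCLUDING REMARKS

We have determined how pulls, reports and broadcasts jointly limit the error probability of distributed best arm identification. Reports are spent on the runner-up and on the arms that no single player can resolve. Broadcasts can focus the players on about $D$ arms, and the other good arms receive only the attention that local search gives them. Local SE runs, followed by sorted access and halving, meet both limits.

The result has three restrictions. The bounds match only up to polylogarithmic factors, so they do not address the advantage of the simple distributed scheme over centralized SE seen in the simulations of [1]. The lower bound is minimax over $\mathcal I(d)$ with $d_K\le1/8$, rather than a bound for each single instance. The protocol relies on a common clock and a network without delay.
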